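# Forecasting Causal Effects with Unmeasured Effect Modifiers: Temporal Overlap Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing methods carry a causal effect from a study period to a later date by measuring or reconstructing the time-varying effect modifiers, or by assuming that they act through finitely many factors. We determine when none of this is needed. The modifiers may be entirely unobserved, and evolve as a time-homogeneous Markov process on a general state space at an unknown, unit-specific speed. For every class of such continuous-time processes we prove a zero–one law. If the distributions of the modifiers after times $t$ and $2t$ always share a fixed positive mass, however small, then an explicit linear combination of past effects forecasts the future effect consistently. Otherwise no method improves on guessing zero in the worst case, even one period ahead and with unlimited data. We also find the exact minimax exponent for every class. In discrete time, overlap $\eta$ supports forecasts over a gap of order $\eta$ times the study length, and measuring the modifiers does not lower the nonparametric minimax risk. A future treatment schedule can be forecast exactly when its sequence of switches, regardless of durations, has been studied.

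## 1. Introduction

### 1.1 Background

An intervention is evaluated at one time and deployed at another. In between, the circumstances that modify its effect change. When an effect is transported between populations, the modifiers can be measured in the target and used for reweighting (Cole and Stuart 2010; Dahabreh et al. 2020). A future population offers no such measurements.

Forastiere, Li and Baccini (2024) formalized this problem and identified the future effect by a recursive g-formula. They require that all time-varying modifiers be measured, that their law of evolution be stable, and that future histories lie in the support of past ones. They point out that important modifiers, such as protective behavior during an epidemic, usually go unrecorded, and that their results then fail. They also expect forecasts to deteriorate as the gap grows, but do not quantify this.

Later work substitutes other structure for measurement. Parikh et al. (2026) assume temporal effects of finite rank and use other trials run at the target time. Shen (2026) assumes finitely many time factors that obey linear recurrences. Wendland, Freitag and Kschischo (2026) assume that a latent state can be reconstructed from the observed history. These are sufficient conditions. They leave open which unmeasured modifiers actually prevent forecasting.

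### 1.2 Objectives

We answer this question for modifiers with a stable Markov evolution. The only obstruction is a *clock*, meaning a process whose state can reveal, almost without error, whether time $t$ or time $2t$ has elapsed. Excluding clocks is an overlap condition, but it behaves unlike overlap between populations. Between populations, a common mass of 1% identifies the effect for 1% of the target. Across time, a common mass of 1% yields a consistent forecast for the whole population, with no modifier measured.

The proofs use several known ideas. A norm gap implies analyticity of a semigroup by theorems of Beurling (1970) and Kato (1970); Borichev, Gomilko and Tomilov (2026) develop the discrete theory. Lemmas 1 and 2 are uniform and quantitative versions of such arguments. The link between analyticity and positivity has a qualitative antecedent in Kishimoto and Robinson (1981). Fractional-power rates for analytic extrapolation are known (Demanet and Townsend 2019), and Brown and Grabovsky (2024) obtain the arcsine exponent for completely monotone functions, which corresponds to $\theta=\pi/2$ below. The duality behind our estimator follows Donoho (1994).

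Our contribution is the equivalence of overlap, positivity and forecastability, a matching lower bound within *every* class of dynamics, and the consequences for measured modifiers and treatment schedules. Smoothness of the effect in time is derived rather than assumed.

Section 2 gives notation and Section 3 an example. Sections 4 and 5 treat point and time-varying treatments. Section 6 discusses violations of the assumptions, and Section 7 concludes. Proofs are in the Appendix.

## 2. Notation and Set Up

We observe $n$ independent and identically distributed units during $\mathcal T=\{1,\dots,T\}$. The target time is $N=T+F$, where $F\ge1$ is an integer.

The state $U_t$ collects all effect modifiers at time $t$ and lies in a standard Borel space. Markov kernels act on bounded complex measurable functions. We write $\|\cdot\|$ for the supremum norm and the associated operator norm. The *overlap* of two distributions is their common mass,
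$$\operatorname{ov}(\mu,\nu)=\min_G\{\mu(G)+\nu(G^c)\}=1-\mathrm{TV}(\mu,\nu).$$

A *dynamics* is a jointly measurable Markov transition function $P=(P_t)_{t\ge0}$ with $P_0=I$. A *class* $\mathcal C$ is any nonempty set of dynamics that is closed under changes of speed, $(P_t)\mapsto(P_{vt})$ for $v>0$. The class records what is known about the kind of evolution, leaving its pace unknown. It is *nontrivial* if some member is not constant in $t>0$.

For $a>0$ and $t\in\mathcal T$, define
$$x_t=\frac{N^a-t^a}{N^a+t^a},\qquad w_t^\circ=(1-x_t^2)\prod_{s\in\mathcal T\setminus\{t\}}x_s\,\frac{t^a+s^a}{t^a-s^a}.\tag{1}$$

## 3. A Motivating Example: Unrecorded Behavior During an Epidemic

Suppose that a protective measure is studied in the spring and considered for the fall. Its effect depends on household behavior, which is not recorded. Consider two accounts of that behavior.

In the first, each household undergoes at most $m$ changes, such as adopting masks or returning to the workplace. The possible states are unrestricted. The rates depend arbitrarily on the household and its current state.

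In the second, each household accumulates fatigue by counting events that arrive at a constant unknown rate. The effect is an unknown function of the count.

Both accounts have a stable Markov evolution, and neither makes a state possible in the fall that was impossible in the spring. Yet under the first, the effect one full study length ahead can be estimated from a long study with error $n^{-1/6+o(1)}$. Under the second, the data can leave the next period's effect completely undetermined.

## 4. Assessing and Predicting the Impact of a Point Treatment

### 4.1 Potential outcomes and estimand

Let $Y_t(z)\in[0,1]$ be the outcome of a unit that is untreated before time $t$ and then receives $z\in\{0,1\}$. Let $U_t$ be its state under the untreated course. Put
$$\tau(t)=\mathbb E[Y_t(1)-Y_t(0)].$$
The estimand is $\tau(N)$. Units with earlier treatments are covered in Section 5.

**Assumption 1 (Latent Temporal Transportability).** *Each unit has an unobserved type $J$. Given $J=j$, the process $U_t$ is Markov with dynamics $P^j\in\mathcal C$ and initial law $\mu_j$, and $\mathbb E[Y_t(z)\mid J=j,U_t=u]=g_{j,z}(u)$ does not depend on $t$.*

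The distribution of types, the initial laws and the functions $g_{j,z}$ are unrestricted. We call any such specification a *population*. With $g_j=g_{j,1}-g_{j,0}$,
$$\tau(t)=\mathbb E[\mu_JP^J_tg_J],\qquad\|g_J\|\le1.\tag{2}$$

### 4.2 Impact in the observed window

**Assumption 2 (Randomized Timing and Treatment).** *The pair $(A,Z)$ is uniform on $\mathcal T\times\{0,1\}$ and independent of the type, states and potential outcomes. We observe $(A,Z,Y^{obs})$, where $Y^{obs}=Y_A(Z)$.*

The variable $D=(2Z-1)(2Y^{obs}-1)$ satisfies $|D|\le1$ and $\mathbb E[D\mid A=t]=\tau(t)$. Define the minimax risk
$$R(n,T,F)=\inf_{\hat\tau}\ \sup_{\text{populations}}\big\{\mathbb E(\hat\tau-\tau(N))^2\big\}^{1/2}.$$
We allow $n=\infty$, meaning that the law of the data is known. The forecast $\hat\tau=0$ shows that $R\le1$.

### 4.3 Predicting the impact at a future time

#### 4.3.1 Identification under temporal overlap

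**Assumption 3 (Temporal Overlap).** *There is $\eta>0$ such that, for every $P\in\mathcal C$, state $u$ and time $t>0$,*
$$\operatorname{ov}\big(P_t(u,\cdot),P_{2t}(u,\cdot)\big)\ge\eta .$$

This compares two elapsed times from the same starting state. It does not require mixing or a stationary law. For example, Brownian motion satisfies it by scaling.

**Theorem 1 (Zero–One Law for Forecasting).** *Under Assumptions 1 and 2, the following are equivalent for every class $\mathcal C$.*

*(a) Temporal overlap holds.*

*(b) Uniform positivity holds: for every $\varepsilon>0$ there is $\delta>0$ such that $P_t(u,G)\le\delta$ implies $P_{2t}(u,G)\le\varepsilon$, for all $P\in\mathcal C$, $u$, $t>0$ and measurable $G$.*

*(c) There are constants $a>0$ and $C$ such that, for every population and all $T,F$,*
$$\Big|\tau(N)-\sum_{t=1}^Tw^\circ_t\,\tau(t)\Big|\le C\prod_{t=1}^Tx_t\le C\exp\Big\{-\frac{2T}{a+1}\Big(\frac TN\Big)^a\Big\}.\tag{3}$$

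*(d) $R(n,T,F)\to0$ whenever $n,T\to\infty$ with $F/T$ bounded.*

*(e) $R(n,T,F)<1$ for at least one choice of $n\le\infty$, $T$ and $F$.*

*If these conditions fail, then for all $T,F$ and every $s\in(-1,1)$ there is a population with $\tau=0$ on $\mathcal T$ and $\tau(N)=s$. These populations all give the same law of the data.*

Formula (3) takes the place of the recursive g-formula. It involves only past effects, so it also applies when those are identified observationally. The equivalence of (a) and (e) shows that no weaker condition on the class permits even a slight improvement over guessing.

#### 4.3.2 Attainable accuracy

For $\beta\in[0,\pi/2]$, call $\lambda=ie^{i\beta}$ a *mode* of $\mathcal C$ if, for every $\varepsilon>0$, there are $P\in\mathcal C$ and $\phi$ with
$$\|\phi\|=1,\qquad\|P_t\phi-e^{\lambda t}\phi\|\le\varepsilon t\quad\text{for all }t\ge0.\tag{4}$$
The modes form a closed set. The *damping angle* $\theta$ is the least such $\beta$, or $\pi/2$ if there is none. Thus $\theta=0$ permits undamped oscillation, and $\theta=\pi/2$ permits only decay.

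Let $K_{st}=(1-x_sx_t)^{-1}$ for $s,t\in\mathcal T$, and put
$$w^*=\Big(K+\frac TnI\Big)^{-1}\mathbf 1,\qquad\Delta_a^2=1-\sum_tw^*_t,\qquad\hat\tau_a=\frac Tn\sum_{i=1}^nw^*_{A_i}D_i .\tag{5}$$
For $n=\infty$, read $\hat\tau_a=\sum_tw_t^*\tau(t)$.

**Theorem 2 (Minimax Accuracy).** *Temporal overlap holds if and only if $\theta>0$, and overlap $\eta$ implies $\theta\ge\arctan\{2\eta/(3\pi)\}$.*

*Let $\mathcal C$ be nontrivial and $0<\beta<\theta<\gamma<\theta+\pi/2$. Under Assumptions 1 and 2 there is $C=C(\mathcal C,\beta)$ such that, for all $n\le\infty$, $T$ and $F$,*
$$\frac{\sin(\gamma-\theta)}{12}\,\Delta_{\pi/(2\gamma)}\le R(n,T,F)\le C\,\Delta_{\pi/(2\beta)}.\tag{6}$$
*The estimator $\hat\tau_{\pi/(2\beta)}$ satisfies the upper bound. If $n\to\infty$, $T/\log n\to\infty$ and $T/N\to r\in(0,1)$, then*
$$R(n,T,F)=n^{-\frac1\pi\arcsin\left(r^{\pi/(2\theta)}\right)+o(1)}.\tag{7}$$

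The class enters the exponent only through $\theta$. The exponent is close to $1/2$ for short gaps and is positive for every gap proportional to $T$. Since $\Delta_a>0$ even for $n=\infty$, finitely many time points do not give exact identification.

**Proposition 1 (Examples).** *Pure jump processes with at most $m\ge1$ jumps have $\theta=\pi/2$. Chains with at most $d\ge2$ states have $\theta=\pi/d$. Poisson counters have $\theta=0$.*

Taking $\theta=\pi/2$ and $r=1/2$ in (7) gives the rate in Section 3.

#### 4.3.3 Discrete time and measured modifiers

Forastiere, Li and Baccini work in discrete time. Accordingly, absorb the type into the state and let $U_t$ in Assumption 1 be a chain whose kernel satisfies
$$\operatorname{ov}\big(P^t(u,\cdot),P^{2t}(u,\cdot)\big)\ge\eta\quad\text{for all $u$ and all integers }t\ge1.\tag{8}$$
Let $R_\eta$ be the minimax risk over all such chains. Let $R^{\rm meas}_\eta$ be the risk when the states are coded as real vectors and every unit's path $U_0,\dots,U_T$ is also observed.

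**Theorem 3 (Discrete Time).** *For $0<\eta<1/2$, finite $n$, and all $T,F$,*
$$\frac{\sin\pi\eta}{12}\,\Delta_{1/(4\eta)}\le R^{\rm meas}_\eta=R_\eta\le\frac{640}{\eta^2}\,\Delta_{80/\eta}.$$
*For every $\eta\in(0,1]$, formula (3) holds with $a=80/\eta$ and $C=640/\eta^2$.*

By Lemma 4, in the regime of (7), the ratio $F/T$ at which the error exponent falls to $1/6$ lies between $2^{\eta/80}-1$ and $2^{4\eta}-1$. The corresponding gap is therefore of order $\eta T$.

*Remark 1 (Value of measurement).* The equality of the two risks concerns unrestricted dependence on the state, in the spirit of Robins and Ritov (1997). Measurement can help if the state takes few values or acts smoothly.

## 5. Assessing and Predicting the Impact of Time-Varying Treatments

### 5.1 Schedules and estimand

A schedule consists of $k$ consecutive spells. Its *pattern* $\mathbf z=(z_1,\dots,z_k)$ lists their treatment levels, with adjacent levels distinct. Its durations $\mathbf t=(t_1,\dots,t_k)$ are positive integers. Let $\psi(\mathbf z,\mathbf t)$ be the mean potential outcome at its end. Causal effects are contrasts of such means.

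**Assumption 4 (Stable Response to Treatment).** *In each period with treatment $z$, the unobserved state moves by a kernel $P_{[z]}$ satisfying (8). The mean outcome is a fixed function $g$ of the state with values in $[0,1]$. Thus*
$$\psi(\mathbf z,\mathbf t)=\mu P_{[z_1]}^{t_1}\cdots P_{[z_k]}^{t_k}g .$$

Treatment may alter the modifiers, and carry-over may last indefinitely.

Let $\mathcal W$ be the set of patterns that can occur in the study, including their initial segments. Suppose the study identifies $\psi(\mathbf z,\mathbf t)$ whenever $\mathbf z\in\mathcal W$ and $\sum_jt_j\le T$. Randomization suffices, as does sequential ignorability with treatment positivity (Robins 1986).

### 5.2 Identification under temporal overlap

For target durations $\mathbf N=(N_1,\dots,N_k)$ and $T\ge k$, put $H=\lfloor T/k\rfloor$, $N^*=\max(H,N_1,\dots,N_k)$ and $a=80/\eta$. If $N_j>H$, let $w^{(j)}$ be the weights (1) with $(T,N)$ replaced by $(H,N_j)$. Otherwise let $w^{(j)}$ be the unit mass at $N_j$.

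**Theorem 4 (Forecastable Schedules).** *Suppose Assumption 4 holds.*

*(a) If $\mathbf z\in\mathcal W$, then*
$$\Big|\psi(\mathbf z,\mathbf N)-\sum_{\mathbf t\in\{1,\dots,H\}^k}\psi(\mathbf z,\mathbf t)\prod_{j=1}^kw^{(j)}_{t_j}\Big|\le(1+\epsilon)^k-1,$$
*where $\epsilon=640\,\eta^{-2}\exp\{-\frac{2H}{a+1}(H/N^*)^a\}$. For fixed $k$ and bounded $N^*/T$, the error is exponentially small in $T$.*

*(b) If $\mathbf z\notin\mathcal W$, there is a law of the data compatible with every value of $\psi(\mathbf z,\mathbf N)$ in $[0,1]$. This holds even when $\eta=1$ and the states are measured.*

In the epidemic example, Assumption 4 does not allow a second lockdown to be forecast from a study in which no unit had two. If the study includes two short lockdowns with varied timing, longer lockdowns and a longer pause between them can be forecast.

## 6. Potential Issues Invalidating the Forecasts

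Counters, steady trends and cycles violate overlap. The necessity of overlap relies on their speed being unknown. A cycle of known period can be handled by applying Theorem 3 to the chain sampled once per period, provided that chain satisfies (8).

Assumption 3 concerns the full latent state and is uniform over starting states and time scales. A support condition does not imply it, as the Poisson counter shows. It must be defended on substantive grounds.

Estimation also requires independent units. A viral variant that reaches every unit together is a single random event, and increasing $n$ does not average over it.

## 7. Conclusions and Discussion

Unmeasured modifiers with a stable evolution prevent forecasting precisely when they can act as a clock. Table 1 collects the results.

**Table 1.** Summary of results.

| Setting | Condition | Conclusion |
|---|---|---|
| Continuous time, any class | overlap fails | risk equals 1 for all $n,T,F$ |
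| Continuous time, nontrivial class | overlap holds | formula (3) and exact exponent (7) |
| Discrete time | overlap $\eta$ | gap of order $\eta T$, with or without measurement |
| Treatment schedules | overlap at each level | forecastable if and only if the pattern was studied |

The equivalence in Theorem 1 is proved in continuous time. In discrete time we prove sufficiency and the order of the dependence on $\eta$, with conservative constants. Sharper constants and a data-driven choice of $a$ remain open.

# Appendix

## A. Auxiliary Results

Write $\Sigma_\beta=\{z\ne0:|\arg z|<\beta\}$.

### A.1 Continuation to complex time

**Lemma 1.** *If $0<\beta<\theta$, there is $C\ge1$ such that every $P\in\mathcal C$ has a holomorphic operator-valued extension $S_z$ to $\Sigma_\beta$, with $\|S_z\|\le C$ and $S_t=P_t$ for all $t>0$. Moreover, every nontrivial class has a mode.*

*Proof.* **Step 1. The resolvent.** For $\operatorname{Re}\lambda>0$ put $L(\lambda)g(u)=\int_0^\infty e^{-\lambda t}P_tg(u)\,dt$. Then $\|L(\lambda)\|\le1/\operatorname{Re}\lambda$. With $L_1=L(1)$, the resolvent identity gives
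$$L(\lambda)=L_1\{I+(\lambda-1)L_1\}^{-1}.$$
This formula extends $L$ holomorphically to the open set $\Omega_P$ where the inverse exists. Since
$$I+(\lambda'-1)L_1=\{I+(\lambda-1)L_1\}\{I+(\lambda'-\lambda)L(\lambda)\},$$
the set $\Omega_P$ contains the open disc of radius $1/\|L(\lambda)\|$ about each of its points $\lambda$.

If $\phi=L(\lambda)g$, then $\phi=L_1\tilde g$ with $\tilde g=g-(\lambda-1)\phi$. Hence $y(t)=P_t\phi(u)=e^t\int_t^\infty e^{-s}P_s\tilde g(u)\,ds$ is locally absolutely continuous, and
$$y'(t)=\lambda y(t)-P_tg(u)\quad\text{for almost every }t.\tag{9}$$

**Step 2. A uniform bound.** Fix $\beta'\in(\beta,\theta)$ and let $\Lambda=\{\lambda\ne0:|\arg\lambda|\le\pi/2+\beta'\}$. We claim that
$$M=\sup\{\|\lambda L(\lambda)\|:P\in\mathcal C,\ \lambda\in\Lambda\cap\Omega_P\}<\infty .$$
Otherwise there are dynamics $P^k$, points $\lambda_k$ and functions $\phi_k=L(\lambda_k)g_k$ with $\|\phi_k\|=1$ and $\|g_k\|/|\lambda_k|\to0$. Pass to a subsequence with $\lambda_k/|\lambda_k|\to\lambda\in\Lambda$. The bound in Step 1 forces $\operatorname{Re}\lambda\le0$.

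By (9), $y(t)=P^k_{t/|\lambda_k|}\phi_k(u)$ satisfies $|y'-\lambda y|\le\varepsilon_k$, where $\varepsilon_k\to0$ does not depend on $u$ or $t$. Integrating gives $|y(t)-e^{\lambda t}y(0)|\le\varepsilon_kt$. So $\lambda$ or $\bar\lambda$ is a mode with angle at most $\beta'$, a contradiction.

By the disc property, $\Lambda\cap\Omega_P$ is closed as well as open in the connected set $\Lambda$. It contains 1, so it equals $\Lambda$.

**Step 3. Inversion.** We use the standard inversion theorem (Arendt et al. 2011, Theorem 2.6.1 and its proof). If $L$ is holomorphic near $\Lambda$ and $\|\lambda L(\lambda)\|\le M$ on $\Lambda$, then
$$S_z=\frac1{2\pi i}\int_\Gamma e^{\lambda z}L(\lambda)\,d\lambda$$
is holomorphic on $\Sigma_{\beta'}$ and has Laplace transform $L$. Here $\Gamma$ consists of the boundary rays of $\Lambda$, joined within $\Lambda$ by an arc of radius $1/|z|$. Estimating the arc and the rays gives $\|S_z\|\le M\{e+1/\sin(\beta'-\beta)\}$ on $\Sigma_\beta$.

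**Step 4. Equality at every time.** By uniqueness of Laplace transforms, for each $u$ and $g$ we have $P_tg(u)=S_tg(u)$ for almost every $t$. Thus $S_t$ is the operator-norm limit of $\delta^{-1}\int_t^{t+\delta}P_s\,ds$. It follows that $S_t$ is a Markov kernel and that $S_sP_t=S_{s+t}$.

Fix $u$ and $t>0$. The $\sigma$-field is countably generated, so $P_s(u,\cdot)=S_s(u,\cdot)$ for some $s\in(0,t)$. Composing with $P_{t-s}$ gives $P_t(u,\cdot)=S_t(u,\cdot)$.

Finally, if there is no mode, Step 2 applies with $\Lambda=\mathbb C\setminus\{0\}$. Liouville's theorem makes $\lambda L(\lambda)$ constant. Then $P_t=S_t$ is constant for $t>0$, and the class is trivial. $\square$

**Lemma 2.** *If a kernel $P$ satisfies (8), there is an entire operator-valued function $S_z$ with $S_t=P^t$ for integers $t\ge1$ and $\|S_z\|\le640/\eta^2$ on $\Sigma_{\pi\eta/160}$.*

*Proof.* **Step 1. The resolvent.** Put $\kappa=\eta/(8\pi)<0.04$. Let $\lambda=\sigma+i\xi$ with $0<|\xi|\le\pi$ and $\sigma\ge-\kappa|\xi|$, and put $\zeta=e^\lambda$. The integer $t=\lceil2\pi/(3|\xi|)\rceil$ satisfies $2\pi/3\le t|\xi|\le4\pi/3$. Define
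$$p(y)=e^{-it\xi}y^t+e^{-2it\xi}y^{2t}.$$
The sum of its coefficients has modulus at most 1. Splitting off the common part of $P^t(u,\cdot)$ and $P^{2t}(u,\cdot)$ therefore gives $\|p(P)\|\le2-\eta$.

Let $\rho=\max(1,e^{2\sigma t})$, and note that $p(\zeta)=e^{\sigma t}+e^{2\sigma t}$. If $\sigma\le0$, then $p(\zeta)\ge2+3\sigma t\ge2-\eta/2$. If $\sigma>0$, then $p(\zeta)\ge1+\rho$. In both cases $p(\zeta)-\|p(P)\|\ge\eta\rho/2$.

Now $p(\zeta)-p(P)=(\zeta-P)Q$, where $Q$ is a polynomial in $P$ with $\|\zeta Q\|\le3t\rho$. By a Neumann series, $L(\lambda)=\zeta(\zeta-P)^{-1}$ exists and
$$\|L(\lambda)\|\le6t/\eta\le1/(\kappa|\xi|).$$
For $\sigma>0$ and any $\xi$ we also have $L(\lambda)=\sum_{s\ge0}e^{-\lambda s}P^s$, with norm at most $1+1/\sigma$.

**Step 2. The contour.** For $0<\delta\le1$, let $\Gamma_\delta$ be the polygonal path through
$$\pi(-\kappa-i),\ \ \delta(-\kappa-i),\ \ \delta(1-i),\ \ \delta(1+i),\ \ \delta(-\kappa+i),\ \ \pi(-\kappa+i).$$
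The function $S_z=(2\pi i)^{-1}\int_{\Gamma_\delta}e^{\lambda z}L(\lambda)\,d\lambda$ is entire and does not depend on $\delta$. For integer $z=t$ the integrand has period $2\pi i$, so the path can be replaced by $[1-i\pi,1+i\pi]$. The series then gives $S_t=P^t$.

**Step 3. The bound.** If $z=x+iy\in\Sigma_{\pi\eta/160}$, then $|y|\le\kappa x/2$. Choose $\delta=\min(1,1/x)$. The two slanted segments contribute at most
$$\frac{2\sqrt{1+\kappa^2}}\kappa\int_\delta^\pi e^{-\kappa\xi x/2}\frac{d\xi}\xi\le\frac5{\kappa^2}$$
to the integral. The other three have total length at most $4.1\delta$, and on them $|e^{\lambda z}|\le3$ and $\|L\|\le1/(\kappa\delta)$. They contribute at most $\kappa^{-2}$. Dividing by $2\pi$ gives $\|S_z\|\le\kappa^{-2}\le640/\eta^2$. $\square$

### A.2 Extrapolation weights

The map $\chi(z)=(N^a-z^a)/(N^a+z^a)$, for $a>1/2$, sends $\Sigma_{\pi/(2a)}$ conformally onto the unit disc. It satisfies $\chi(N)=0$ and $\chi(t)=x_t$. Let $\|\cdot\|_2$ be the norm of the Hardy space $H^2$, in which $k_t(\zeta)=(1-x_t\zeta)^{-1}$ represents evaluation at $x_t$. Put
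$$b(w)=\Big\|1-\sum_tw_tk_t\Big\|_2,\qquad\|h\|_*^2=\|h\|_2^2+\frac nT\sum_t|h(x_t)|^2,$$
with the convention $\infty\cdot0=0$.

**Lemma 3.** *(i) If $S_z$ is holomorphic with $\|S_z\|\le C$ on $\Sigma_{\pi/(2a)}$, then $\|S_N-\sum_tw_tS_t\|\le Cb(w)$ for all real $w$.*

*(ii) $b(w^\circ)\le\prod_tx_t\le\exp\{-\frac{2T}{a+1}(T/N)^a\}$.*

*(iii) $\Delta_a^2=b(w^*)^2+\frac Tn\sum_tw_t^{*2}$, and $|h(0)|\le\Delta_a\|h\|_*$ for all $h\in H^2$. There is a real rational $h^*$, with no poles in the closed disc, such that $\|h^*\|_*=1$ and $h^*(0)=\Delta_a>0$.*

*Proof.* (i) For $\|g\|\le1$, the function $h(\zeta)=S_{\chi^{-1}(\zeta)}g(u)$ has $\|h\|_2\le C$. Apply Cauchy–Schwarz to $h(0)-\sum_tw_th(x_t)=\langle h,1-\sum_tw_tk_t\rangle$.

(ii) Let $B(\zeta)=\prod_s(x_s-\zeta)/(1-x_s\zeta)$. The identity $(x_s-x_t)/(1-x_sx_t)=(t^a-s^a)/(t^a+s^a)$ shows that $w_t^\circ=-B(0)/\{x_tB'(x_t)\}$. For polynomials $h$, the residue theorem gives
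$$h(0)-\sum_tw_t^\circ h(x_t)=\frac{B(0)}{2\pi i}\oint_{|\zeta|=1}\frac{h(\zeta)}{\zeta B(\zeta)}\,d\zeta .$$
Since $|B|=1$ on the circle, the first inequality follows. The second follows from $x_t\le e^{-2(t/N)^a}$.

(iii) Let $h_0=1-\sum_tw_t^*k_t$, which is nonzero because $1,k_1,\dots,k_T$ are linearly independent. By (5), $h_0(x_t)=Tw_t^*/n$ and $h_0(0)=\Delta_a^2$. Hence
$$b(w^*)^2=h_0(0)-\sum_tw_t^*h_0(x_t)=\Delta_a^2-\frac Tn\sum_tw_t^{*2},$$
and $\|h_0\|_*=\Delta_a$. Take $h^*=h_0/\Delta_a$. For general $h$, apply Cauchy–Schwarz to $h(0)=\langle h,h_0\rangle+\sum_tw_t^*h(x_t)$. $\square$

**Lemma 4.** *Fix $a>1/2$ and let $n,T\to\infty$ with $F/T$ bounded. Then $\Delta_a\to0$. If also $T/\log n\to\infty$ and $T/N\to r\in(0,1)$, then $\Delta_a=n^{-\arcsin(r^a)/\pi+o(1)}$.*

*Proof.* **Step 1. Consistency.** Put $f(s)=h^*(\chi(Ts))$. Because $|h^*(\zeta)|\le(1-|\zeta|^2)^{-1/2}$, these functions are locally uniformly bounded on the sector. They satisfy $T^{-1}\sum_tf(t/T)^2\le1/n$. Every subsequential limit therefore vanishes on $(0,1)$, and so vanishes identically. By Montel's theorem, $\Delta_a=f(N/T)\to0$.

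**Step 2. Lower bound.** Choose $\ell\ge0$ with $\cosh(\ell\pi/2)=\sqrt n$, and put
$$f_0(z)=n^{-1/2}\cosh\big\{\ell\arccos\big((T/z)^a\big)\big\}.$$
Cosine maps the strip $|\operatorname{Re}\omega|<\pi/2$ onto the right half-plane, identifying only $\omega$ and $-\omega$. Since $\cosh$ is even, $f_0$ is holomorphic on the sector. It is bounded by 1 there and by $n^{-1/2}$ on $(0,T]$. With $q=(T/N)^a$, Lemma 3(iii) gives
$$\sqrt2\,\Delta_a\ge f_0(N)=\frac{\cosh(\ell\arccos q)}{\cosh(\ell\pi/2)}\ge e^{-\ell\arcsin q}\ge\tfrac12n^{-\arcsin(q)/\pi}.$$

**Step 3. From the grid to an interval.** Fix $0<\delta<1/2$ and let $I=[\delta,1-\delta]$. There are $\rho\in(0,\delta)$ and $M$, independent of $n$ and $T$, such that $f$ is holomorphic and $|f|\le M$ within distance $\rho$ of $I$. Put $m=\lceil\log n\rceil$ and $k=\lfloor\rho T/(4m)\rfloor$, which is eventually positive. On some residue class modulo $k$ in $\mathcal T$,
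$$\sum f(t/T)^2\le T/(nk)=O(m/n).$$

For $s\in I$, interpolate $f$ at the $m$ nearest points $t/T$ of this class on each side of $s$. They lie within $\rho/4$ of $s$. Hermite's remainder formula on the circle of radius $\rho$ bounds the error by $M3^{-2m}\le M/n$.

Each Lagrange coefficient has modulus at most 1. To see this, normalize the nodes to $1-m,\dots,m$ and, by symmetry, the evaluation point to $y\in[0,1/2]$. Then
$$\prod_{l\ne j}|y-l|\le(m-y)\prod_{l=1}^{m-1}(l^2-y^2)\le m!\,(m-1)!\le\prod_{l\ne j}|j-l| .$$
Cauchy–Schwarz now gives $\sup_I|f|=O(m/\sqrt n)$.

**Step 4. Upper bound.** Let $x_*=(1-r^a)/(1+r^a)$. By Step 3, $|h^*|\le n^{-1/2+o(1)}$ on every fixed compact interval $I'\subset(x_*,1)$. Let $\omega(I')$ be the harmonic measure of $I'$ at 0 in the disc slit along $I'$. On the unit circle, this harmonic measure is dominated by normalized arc length, and the mean of $\log^+|h^*|$ is at most 1. Subharmonicity gives
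$$\log\Delta_a\le-\{\tfrac12+o(1)\}\,\omega(I')\log n+1 .$$
As $I'$ increases to $(x_*,1)$, the measure $\omega(I')$ increases to that of the radial slit, which is $\frac2\pi\arcsin\frac{1-x_*}{1+x_*}=\frac2\pi\arcsin r^a$. $\square$

### A.3 Populations with prescribed effects

Call a population *simple* if it has finitely many types and Bernoulli outcomes with $g_{j,z}=\{1+(2z-1)g_j\}/2$. For such a population, one observation has density
$$1+D\,\tau(A)\tag{10}$$
with respect to the uniform law of $(A,Z,Y^{obs})$.

**Lemma 5.** *Let $\lambda=ie^{i\beta}$ be a mode.*

*(i) If $\nu$ is a complex measure on $(0,\infty)$ with total variation less than 1, some simple population has $\tau(t)=\operatorname{Re}\int e^{v\lambda t}\nu(dv)$ for all $t\in\mathcal T\cup\{N\}$.*

*(ii) If $\beta<\gamma<\beta+\pi/2$, the minimax risk over simple populations is at least $\sin(\gamma-\beta)\Delta_{\pi/(2\gamma)}/12$.*

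*Proof.* **Step 1. Part (i).** The vectors $(\tau(1),\dots,\tau(T),\tau(N))$ of simple populations form a symmetric convex set $\mathcal V$. Take $P$ and $\phi$ as in (4). After multiplying $\phi$ by a unimodular constant, some state $u$ has $\phi(u)\in[1-\varepsilon,1]$.

For $|c|\le1$ and $v>0$, start at $u$, run at speed $v$ and take $g=\operatorname{Re}(c\phi)$. The resulting effect is within $\varepsilon(1+vN)$ of $\operatorname{Re}(ce^{v\lambda t})$. So the closure $\overline{\mathcal V}$ contains these vectors and their averages. A symmetric convex set in finite dimension has 0 in its relative interior. Hence $s\overline{\mathcal V}\subset\mathcal V$ for $0\le s<1$, which proves (i).

**Step 2. Representing the extremal function.** Put $a=\pi/(2\gamma)>1/2$ and
$$f(z)=\{1-\chi(z)^2\}\,h^*(\chi(z)).$$
On the closed sector, $f(z)=O(\min(|z|^a,|z|^{-a}))$ and $f(\bar z)=\overline{f(z)}$. Let $\Gamma$ be the outward ray $\arg z=-\gamma$. For $t>0$, Cauchy's formula gives
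$$f(t)=\operatorname{Re}\frac1{\pi i}\int_\Gamma\frac{f(z)}{z-t}\,dz .$$
On $\Gamma$ we have $\operatorname{Re}(\lambda z)=|z|\sin(\gamma-\beta)>0$, while $\operatorname{Re}(\lambda t)\le0$. Thus $(z-t)^{-1}=\lambda\int_0^\infty e^{-v\lambda z}e^{v\lambda t}\,dv$.

By Fubini's theorem, $f(t)=\operatorname{Re}\int e^{v\lambda t}\nu(dv)$, where the total variation of $\nu$ is at most
$$\frac1{\pi\sin(\gamma-\beta)}\int_\Gamma|f(z)|\frac{|dz|}{|z|}\le\frac2{a\sin(\gamma-\beta)}<\frac4{\sin(\gamma-\beta)} .$$
Here we substituted $\zeta=\chi(z)$, for which $a\,dz/z=-2\,d\zeta/(1-\zeta^2)$. By symmetry and $\|h^*\|_2\le1$, the integral of $|h^*|$ over the resulting half-circle is at most $\pi$.

**Step 3. Two populations.** Put $c=\sin(\gamma-\beta)/4$. By (i), some simple population has $\tau=cf$ on $\mathcal T\cup\{N\}$. It satisfies $\tau(N)=c\Delta_a$ and $T^{-1}\sum_t\tau(t)^2\le1/n$. Compare it with a simple population having $g=0$. By (10), the likelihood ratio of the sample has second moment at most $(1+1/n)^n\le e$. For $n=\infty$ the two laws coincide.

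Suppose an estimator has root mean squared error at most $\varrho$ under both. Taking expectations under the first population and applying Cauchy–Schwarz,
$$c\Delta_a\le\mathbb E|\hat\tau-\tau(N)|+\mathbb E|\hat\tau|\le\varrho+\sqrt e\,\varrho\le3\varrho.\qquad\square$$

## B. Proofs of the Main Results

### B.1 Proof of Theorem 1

We show that each condition is equivalent to $\theta>0$.

**Step 1. (a) implies $\theta>0$.** Overlap gives $\|P_t-P_{2t}\|\le2-2\eta$. By (4), every mode $\lambda=ie^{i\beta}$ then satisfies $|e^{\lambda t}-e^{2\lambda t}|\le2-2\eta$. If $\beta<\pi/2$, take $t=\pi/\cos\beta$ and put $y=\pi\tan\beta$. We obtain
$$2-3y\le e^{-y}+e^{-2y}\le2-2\eta,$$
so $\tan\beta\ge2\eta/(3\pi)$.

**Step 2. $\theta>0$ implies (c) and (d).** Choose $\beta\in(0,\theta)$ and put $a=\pi/(2\beta)$. By (2), Lemma 1 and Lemma 3(i), every population satisfies
$$\Big|\tau(N)-\sum_tw_t\tau(t)\Big|\le Cb(w).$$
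Lemma 3(ii) gives (c). The estimator $\hat\tau_a$ has mean $\sum_tw_t^*\tau(t)$ and variance at most $\frac Tn\sum_tw_t^{*2}$. By Lemma 3(iii),
$$\mathbb E\{\hat\tau_a-\tau(N)\}^2\le C^2\Delta_a^2.\tag{11}$$
Lemma 4 gives (d). Each of (c) and (d) implies (e), on taking $F=1$, $n=\infty$ and $T$ large.

**Step 3. (e) implies $\theta>0$.** Suppose $\theta=0$, so that $i$ is a mode. Fejér's identity reads
$$(1-|t-N|)_+=\operatorname{Re}\int_0^\infty e^{ivt}\,e^{-ivN}\frac{2(1-\cos v)}{\pi v^2}\,dv,$$
and the measure on the right has total variation 1. For $|s|<1$, Lemma 5(i) gives a simple population with $\tau=0$ on $\mathcal T$ and $\tau(N)=s$. By (10), the law of the data does not depend on $s$. Hence $R=1$. This also proves the last assertion of the theorem.

**Step 4. $\theta>0$ implies (b).** Fix $\varepsilon>0$. By a change of speed, assume $t=1$. Lemma 1 and Cauchy's estimate give $\|P_s-P_{s'}\|\le C'|s-s'|$ on $[1/2,3/4]$, uniformly over $\mathcal C$. Choose an infinite sequence
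$$\tfrac12=s_1<s_2<\dots<\min\{\tfrac34,\ \tfrac12+\varepsilon/(3C')\}.$$
There is an integer $m$ such that every holomorphic $f$ bounded by $C$ on $\Sigma_\beta$ satisfies
$$|f(3/2)|\le\frac\varepsilon3+m\sum_{j\le m}|f(1-s_j)|.\tag{12}$$
Otherwise Montel's theorem would give a limit that vanishes at every $1-s_j$ but not at $3/2$, contradicting the identity theorem.

Let $\nu$ be the largest measure dominated by $P_{s_j}(u,\cdot)$ for all $j\le m$. The mass of $P_{1/2}(u,\cdot)-\nu$ is at most $\sum_{j<m}\|P_{s_j}-P_{s_{j+1}}\|\le\varepsilon/3$. Apply (12) to $f(z)=S_z1_G(u')$ and integrate:
$$\begin{aligned}P_2(u,G)&=\int P_{1/2}(u,du')\,P_{3/2}(u',G)\\&\le\frac{2\varepsilon}3+m\sum_{j\le m}\int\nu(du')\,P_{1-s_j}(u',G)\\&\le\frac{2\varepsilon}3+m^2P_1(u,G).\end{aligned}$$
Thus (b) holds with $\delta=\varepsilon/(3m^2)$.

**Step 5. (b) implies (a).** Take $\delta$ corresponding to $\varepsilon=1/2$. Every $G$ satisfies $P_t(u,G)>\delta$ or $P_{2t}(u,G^c)\ge1/2$. So the overlap is at least $\min(\delta,1/2)$. $\square$

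### B.2 Proof of Theorem 2

The statements about overlap were proved in B.1. The upper bound in (6) is (11). By Lemma 1, $ie^{i\theta}$ is a mode, so Lemma 5(ii) gives the lower bound. For (7), apply Lemma 4 to both sides of (6), and then let $\beta\uparrow\theta$ and $\gamma\downarrow\theta$. $\square$

### B.3 Proof of Proposition 1

**Boundedly many jumps.** Let $\alpha(u)<\infty$ be the holding rate and $Q$ the jump kernel. Suppose (4) holds with $\beta<\pi/2$. Dividing by $t$ and letting $t\downarrow0$ gives $|\alpha Q\phi-(\alpha+\lambda)\phi|\le\varepsilon$ at every state. Also $|\alpha+\lambda|\ge\max(1,\alpha)\cos\beta$.

Let $M_k$ be the supremum of $|\phi|$ over states from which at most $k$ jumps occur, and put $M_{-1}=0$. Then $M_k\le(\varepsilon+M_{k-1})/\cos\beta$. For small $\varepsilon$ this contradicts $M_m=1$.

**At most $d$ states.** By compactness, a mode $\lambda=ie^{i\beta}$ makes $e^{\lambda t}$ an eigenvalue of a stochastic matrix of order at most $d$, for each $t$. Every such eigenvalue $x+iy$ satisfies $|y|\sin(\pi/d)\le(1-x)\cos(\pi/d)$ (Dmitriev and Dynkin 1946). Letting $t\downarrow0$ gives $\beta\ge\pi/d$. The directed $d$-cycle attains equality, since its generator has eigenvalue $e^{2\pi i/d}-1=2\sin(\pi/d)\,ie^{i\pi/d}$.

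**Counters.** The overlap of the Poisson laws with means $t$ and $2t$ tends to 0 as $t\to\infty$. By Theorem 2, $\theta=0$. $\square$

### B.4 Proof of Theorem 3

**Step 1. Upper bounds.** Repeat Step 2 of B.1 with Lemma 2 in place of Lemma 1.

**Step 2. Lower bound.** Put $\sigma=\tan\pi\eta$. Let $P_t(u,\cdot)$ be the Cauchy law with location $u+t$ and scale $\sigma t$. Its overlap does not depend on $u$ or $t$, so take $u=0$ and $t=1$.

The densities satisfy $p_2(y)\ge p_1(y)/2$ whenever $2|y-1|\ge|y-2|$, and in particular when $|y-1|\ge1$. That set has $p_1$-probability $(2/\pi)\arctan\sigma=2\eta$. The overlap is therefore at least $\eta$.

For $\phi(u)=e^{iu}$ we have $P_t\phi=e^{(i-\sigma)t}\phi$. Thus $ie^{i\pi\eta}$ is a mode of the class generated by changes of speed. At integer times, a simple population from this class is a single chain on finitely many copies of $\mathbb R$, and it satisfies (8). Apply Lemma 5(ii) with $\gamma=2\pi\eta$.

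**Step 3. Measurement.** Clearly $R^{\rm meas}_\eta\le R_\eta$. For the converse, take any population satisfying (8). Identify its state space with a Borel subset of $\mathbb R/\mathbb Z$, and make the remaining points absorbing. Fix $b_1,\dots,b_M\in\mathbb R/\mathbb Z$. Draw independent uniform labels $\ell_t\in\{1,\dots,M\}$ and define
$$U_t'=(\ell_t,\ U_t+b_{\ell_t}).$$
This is a fixed bijection of $(\ell_t,U_t)$. Hence $U'_t$ is a time-homogeneous chain with the same overlap and the same effects.

Now draw $b_1,\dots,b_M$ independently and uniformly. Except with probability $n^2(T+1)^2/M$, all labels in the sample are distinct. In that case the second coordinates are independent uniforms, independent of the labels and the other data.

Take an estimator for the measured problem with worst-case mean squared error $\varrho^2$, and truncate it to $[-1,1]$. Supplying it with simulated labels and uniforms gives a randomized estimator for the unmeasured problem. Its mean squared error is at most $\varrho^2+4n^2(T+1)^2/M$. Averaging over the simulation does not increase this error. Letting $M\to\infty$ gives $R_\eta\le R_\eta^{\rm meas}$. $\square$

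### B.5 Proof of Theorem 4

(a) Put $W_j=\sum_{t\le H}w_t^{(j)}P_{[z_j]}^t$. Lemmas 2 and 3 give $\|W_j-P_{[z_j]}^{N_j}\|\le\epsilon$. Markov kernels have norm 1, so expanding the product gives
$$\Big\|W_1\cdots W_k-P_{[z_1]}^{N_1}\cdots P_{[z_k]}^{N_k}\Big\|\le(1+\epsilon)^k-1 .$$
The quantity $\mu W_1\cdots W_kg$ is the sum in the theorem. Each schedule in that sum has length at most $kH\le T$, so its mean is identified.

(b) Let the state be the pattern received so far, starting from the empty pattern. The kernel $P_{[z]}$ appends $z$ unless the last entry is already $z$. It is idempotent, so (8) holds with $\eta=1$. Let $g$ equal $s\in[0,1]$ at the state $\mathbf z$ and 0 elsewhere. No unit in the study reaches $\mathbf z$, so the law of the data does not depend on $s$. However, $\psi(\mathbf z,\mathbf N)=s$. $\square$
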